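# Proximal Methods with a Bregman Function to Solve VIP on Hadamard Manifolds with Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Variational Inequality Problems (VIP) on a compact set of $\mathbb R^n$ which become convexly constrained and monotone on a Hadamard manifold whose metric is not known. We prove that the metric can be replaced by one smooth function that is strongly convex on the manifold. Given such a Bregman function and bounds on a few constants, a proximal method using only Euclidean operations converges to a solution, for bounded multivalued fields with closed graph and convex values. The residual is $O(1/k)$, and the rate is linear under strong monotonicity. Games with Lipschitz gradients that are strongly monotone for an unknown product metric supply the function themselves, so their Nash equilibria can be computed at a linear rate.

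We also prove that the function cannot be dispensed with. Without it, every randomized method needs $e^{cn}$ evaluations in the worst case, even for flat metrics and strongly monotone fields whose constants do not depend on $n$. The proof rests on a characterization of the smooth problems on a ball, with an interior solution, that can be made strongly monotone.

**Keywords:** Proximal point methods, Hadamard manifolds, Bregman functions, variational inequality problems, hidden monotonicity, oracle complexity.

## 1 Introduction

Let $X$ be a closed convex subset of a Hadamard manifold $M$ and let $V$ be a multivalued vector field. The Variational Inequality Problem, first studied in this setting by Németh [15], asks for $x^*\in X$ and $v^*\in V(x^*)$ such that

$$(VIP)\qquad \langle v^*,\exp_{x^*}^{-1}x\rangle\ge 0,\quad \forall x\in X.$$

One of the main reasons for studying this model is that a nonmonotone problem in $\mathbb R^n$, with operator $F$, may become monotone when the Euclidean metric is replaced by a metric $G$, see Da Cruz Neto et al. [5]. The choice $V=G^{-1}F$ preserves the solutions, and it turns gradients into Riemannian gradients. Two questions arise. Which problems can be transformed in this way? And must we find the metric, or is it enough that it exists?

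The Riemannian methods use the metric at each step. This is so for the proximal method of Li et al. [13], the gradient method of Cai et al. [3], the extragradient methods of Hu et al. [11], whose last iterate has residual $O(1/\sqrt k)$, and the Bregman method of Sharma and Reich [23]. For flat metrics the same structure is known as hidden monotonicity, and the methods of Sakos et al. [22] and D'Orazio et al. [6] use the change of variables or its Jacobian. Methods that ignore the metric are known for minimization, see Fatkhullin et al. [7], and for some classes of two-player zero-sum games [8, 25].

Papa Quiroz and Oliveira [17] proposed to regularize the (VIP) with a Bregman function $h$, through the iteration

$$0\in V(x^k)+\lambda_k\,\partial D_h(\cdot,x^{k-1})(x^k).\tag{1.1}$$

The distance $D_h$ still involves the exponential map. Moreover, their analysis assumes that the functions $\langle v,\exp_y^{-1}(\cdot)\rangle$ are all affine, which by Kristály et al. [12] happens only when $M$ is flat.

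Here we show that a Bregman function can take the place of the metric altogether. In its exact form our iteration is

$$0\in F(x^k)+N_X(x^k)+\theta_k h'(x^k)+\lambda(x^k-x^{k-1}),\tag{1.2}$$

where $h'$ is the Euclidean gradient, $N_X$ is the normal cone, $\lambda$ is fixed and $\theta_k=O(1/k)$. For compact $X$ we obtain the following results.

1. If $h$ is smooth and strongly convex on $M$, the iterates converge to a solution for every bounded monotone field with closed graph and nonempty convex values. The residual is $O(1/k)$, and the rate is linear in the strongly monotone case (Theorems 6.1 and 6.2). The method needs only numerical bounds on the data and on the chart. For Lipschitz $F$ its steps are explicit.
2. In a strongly monotone game with Lipschitz gradients, the costs of the players provide $h$. Thus the Nash equilibrium is found at a linear rate with neither the metric nor a given Bregman function (Corollary 6.1).
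3. For a general strongly monotone (VIP), a method that receives only $F$ needs $e^{cn}$ evaluations to reach a fixed accuracy (Theorem 7.2). With $h'$, the same problems are solved to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations, uniformly in $n$.
4. We characterize the smooth problems on a ball, with an interior solution, that are strongly monotone on some Hadamard manifold. For these problems a flat metric always suffices (Theorem 7.1).

Several ingredients are classical. The vanishing term in (1.2) is the iterative regularization of Bakushinskii and Polyak [1], and its use as an anchor for $O(1/k)$ residuals appears in Yoon and Ryu [26]. Relative errors follow the idea of Solodov and Svaiter [24], and proximal methods under local monotonicity were studied by Pennanen [18]. Our function $h$ for games is the one in Harsanyi's tracing procedure [9]. The lower bound uses a long hidden path, as in the fixed point constructions of [10, 14, 20], and a probabilistic argument of the type used in [4].

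Section 2 contains the geometric facts that we need. Section 3 states the problem and gives examples, and Section 4 deals with Bregman functions. The algorithm is presented in Section 5 and analyzed in Section 6. Section 7 proves the characterization and the lower bound, and Section 8 concludes.

## 2 Some Facts on Riemannian Geometry

We refer to Sakai [21] for background. Let $M$ be a Hadamard manifold of dimension $n$. An open set $U\subset\mathbb R^n$ is identified, by a chart, with an open subset of $M$, and $G(x)$ is the matrix of the metric. The set $X\subset U$ is nonempty, compact and convex in $M$. It need not be convex in $\mathbb R^n$.

We write $u\cdot v$ and $|u|$ for the Euclidean product and norm, $d$ for the Riemannian distance, and $\Pi(z)$ for the set of Euclidean nearest points to $z$ in $X$. Multiplying the metric by a constant does not change its geodesics, so we assume that $G\succeq I$ on $X$. Then $|y-x|\le d(x,y)$ and $|\exp_x^{-1}y|\le d(x,y)$ on $X$.

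The map $(x,y)\mapsto\exp_x^{-1}y$ is smooth. On the diagonal it vanishes and its derivative in $y$ is the identity. By compactness there is $\beta>0$ such that

$$|\exp_x^{-1}y-(y-x)|\le\beta|y-x|^2,\quad\forall x,y\in X.\tag{2.3}$$

**Definition 2.1** *Let $\sigma\ge0$. A map $F:X\rightrightarrows\mathbb R^n$ is $\sigma$-monotone on $M$ if*

$$u\cdot\exp_x^{-1}y+v\cdot\exp_y^{-1}x\le-\sigma d^2(x,y)\tag{2.4}$$

*for all $x,y\in X$, $u\in F(x)$ and $v\in F(y)$.*

This is the usual monotonicity of the vector field $V=G^{-1}F$, and it is strong monotonicity when $\sigma>0$. Such maps can be added, and their moduli add.

**Lemma 2.1** *If $F$ is $\sigma$-monotone on $M$, $u\in F(x)$ and $v\in F(y)$, then*

$$(u-v)\cdot(x-y)\ge\big(\sigma-\beta(|u|+|v|)\big)|x-y|^2.$$

**Proof.** Substitute (2.3) in both terms of (2.4) and use $d(x,y)\ge|x-y|$. ■

So a strongly monotone map is monotone in the Euclidean sense on the part of its graph where its values are small. Our algorithm is designed to remain in that part. For normal cones, inequalities of this kind are familiar from the theory of prox-regular sets [19].

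Define $N_X(x)=\{u:u\cdot\exp_x^{-1}y\le0,\ \forall y\in X\}$. This map is $0$-monotone and has closed graph.

**Lemma 2.2** *We have $u\in N_X(x)$ if and only if $u\cdot(y-x)\le o(|y-x|)$ as $y\to x$ in $X$. Thus $N_X$ does not depend on the metric. If $x\in\Pi(z)$, then $z-x\in N_X(x)$.*

**Proof.** One implication follows from (2.3), and the other by differentiating along geodesics from $x$. If $x\in\Pi(z)$, then $(z-x)\cdot(y-x)\le\frac12|y-x|^2$ for all $y\in X$. ■

For a diffeomorphism $\Phi$ we write $\Phi^*F(x)=\Phi'(x)^TF(\Phi(x))$. If $\Phi$ maps $X$ onto a Euclidean convex set, then $X$ is convex for the flat metric $G=\Phi'^T\Phi'$, and

$$\exp_x^{-1}y=\Phi'(x)^{-1}(\Phi(y)-\Phi(x)).\tag{2.5}$$

In this case $\Phi^*\tilde F$ satisfies (2.4) if and only if $\tilde F$ is monotone with modulus $\sigma$ in the classical sense.

## 3 VIP with Unknown Metric

For $V=G^{-1}F$, the (VIP) is the inclusion

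$$0\in T(x):=F(x)+N_X(x).\tag{3.6}$$

By Lemma 2.2 its solution set $X^*$ does not depend on the metric. When $X$ is also convex in $\mathbb R^n$, (3.6) is the classical variational inequality for $F$.

**Assumption 1:** $F$ is $\sigma$-monotone on $M$ for some $\sigma\ge0$. It has closed graph and nonempty convex values, whose elements have norm at most $B>0$.

We call $v\in T(x)$ a *residual* at $x$. Writing $v=f+\nu$ with $f\in F(x)$ and $\nu\in N_X(x)$, we see that

$$\langle G(x)^{-1}f,\exp_x^{-1}y\rangle\ge-|v|\,d(x,y),\quad\forall y\in X.$$

Hence a small residual certifies an approximate solution on $M$.

### 3.1 Minimization Problems

If $\varphi$ is continuously differentiable and convex on $M$, then $F=\varphi'$ is $0$-monotone and $X^*$ is the set of minimizers of $\varphi$ on $X$. Every stationary point is a solution, so a descent method does not need the metric. For a general $F$ there is no objective function to play this role.

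### 3.2 Nash Equilibrium Problems

Suppose that player $i$ chooses $x_i\in X_i$ in order to minimize a continuously differentiable cost $\mu_i(x_i,x_{-i})$, and that $X_i$ is compact and convex in a Hadamard manifold $M_i$. Put

$$M=\prod_iM_i,\qquad X=\prod_iX_i,\qquad F=(\partial\mu_i/\partial x_i)_i.$$

If (2.3) holds in each factor, it holds in the product with the same $\beta$. We call the game $\sigma$-monotone if $F$ is $\sigma$-monotone on $M$. Applying (2.4) to profiles that differ in one strategy shows that each $\mu_i(\cdot,x_{-i})$ is then convex on $X_i\subset M_i$. Therefore $X^*$ is the set of Nash equilibria.

## 4 Bregman Functions

For a function $h$ that is continuously differentiable near $X$, the Bregman distance of [17] is

$$D_h(y,x)=h(y)-h(x)-h'(x)\cdot\exp_x^{-1}y.$$

**Assumption 2:** We are given a function $h$ such that $h'$ is $L_h$-Lipschitz on $X$, $|h'|\le H$ on $X$ with $H>0$, and

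$$D_h(y,x)\ge\tfrac12d^2(x,y),\quad\forall x,y\in X.\tag{4.7}$$

The algorithm will evaluate $h'$, but never $D_h$. Adding (4.7) for $(x,y)$ and for $(y,x)$ shows that $h'$ is $1$-monotone. Also,

$$h(x)-h(y)\le Hd(x,y)-\tfrac12d^2(x,y)\le H^2/2.$$

The next lemma provides a starting point.

**Lemma 4.1** *Let $\rho>0$ and $\Lambda=4(L_h+\beta H)$. From any point of $X$, the iteration that replaces $x$ by a point $y\in\Pi(x-h'(x)/\Lambda)$ finds, in at most $1+13\Lambda H^2/\rho^2$ steps, $x^0\in X$ and $\nu^0\in N_X(x^0)$ with $|h'(x^0)+\nu^0|\le\rho/2$.*

**Proof.** From $D_h(x,y)\ge0$ and (2.3),

$$h(y)-h(x)\le h'(y)\cdot(y-x)+\beta H|y-x|^2\le h'(x)\cdot(y-x)+\tfrac\Lambda4|y-x|^2.$$

Since $y$ is a nearest point, $h'(x)\cdot(y-x)\le-\frac\Lambda2|y-x|^2$. So $h$ decreases by at least $\frac\Lambda4|y-x|^2$.

The vector $\nu=\Lambda(x-y)-h'(x)$ belongs to $N_X(y)$, and $|h'(y)+\nu|\le\frac54\Lambda|y-x|$. Each step with $|h'(y)+\nu|>\rho/2$ therefore decreases $h$ by at least $\rho^2/(25\Lambda)$. The total decrease is at most $H^2/2$. ■

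## 5 The Algorithm

We suppose that $\beta,\sigma,B,H$ and $L_h$ are known. The value $\sigma=0$ is always allowed. Set

$$\rho=\min\Big\{H,\frac1{6\beta}\Big\},\qquad m_1=\sigma+\frac{2B}\rho,\qquad \lambda\ge\max\{m_1,\,16\beta(B+m_1H)\},\tag{5.8}$$

and

$$A=6\lambda\Big(1+\frac H\rho\Big),\qquad m_k=\max\Big\{\sigma,\Big(\frac1{m_1}+\frac{k-1}A\Big)^{-1}\Big\},\qquad\theta_k=m_k-\sigma.$$

Since $m_1\le\lambda\le A$, we have

$$m_k\le\lambda,\qquad m_k\le\max\{\sigma,A/k\},\qquad 0\le m_k-m_{k+1}\le m_k^2/A.\tag{5.9}$$

**Anchored Proximal (AP) Algorithm**

**Initialization:**
Take $x^0$ and $\nu^0$ from Lemma 4.1, choose $f^0\in F(x^0)$, and put $v^0=f^0+\theta_1\nu^0$.

**Main Steps:**
For $k=1,2,\dots$, find $x^k\in X$ and $v^k\in T(x^k)$ such that the vectors

$$\bar w^k=v^{k-1}+\theta_kh'(x^{k-1}),\qquad w^k=v^k+\theta_kh'(x^k),\qquad e^k=w^k+\lambda(x^k-x^{k-1})$$

satisfy

$$|e^k|\le\tfrac14|w^k-\bar w^k|,\qquad\beta|x^k-x^{k-1}|\le\tfrac18.\tag{5.10}$$

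The case $e^k=0$ is (1.2). Write $F_k=F+\theta_kh'$.

**Proposition 5.1** *Under Assumptions 1 and 2, at each iteration there exists a step satisfying (5.10) with $e^k=0$.*

**Proof.** Let $z,z'$ lie within Euclidean distance $1/(16\beta)$ of $X$, and let $x\in\Pi(z)$, $x'\in\Pi(z')$. Lemma 2.1, applied to $N_X$, gives $(z-z')\cdot(x-x')\ge\frac78|x-x'|^2$. Thus $\Pi$ is single-valued and continuous on the set of these points.

For $|u|\le B+m_1H$ put $x(u)=\Pi(x^{k-1}-u/\lambda)$. The map $u\mapsto F_k(x(u))$ sends this ball into itself, and it has closed graph and nonempty convex values. Kakutani's theorem gives $u\in F_k(x(u))$.

Take $x^k=x(u)$. Since $\lambda(x^{k-1}-x^k)-u\in N_X(x^k)$, the inclusion (1.2) holds. Finally, $|x^k-x^{k-1}|\le2|u|/\lambda\le1/(8\beta)$. ■

**Proposition 5.2** *Suppose also that $F$ is single-valued and $L$-Lipschitz, and that $\lambda\ge10(L+m_1L_h)$. Then (5.10) is satisfied by the explicit step*

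$$\begin{aligned}
&y^k\in\Pi(x^{k-1}-\bar w^k/\lambda),\qquad x^k\in\Pi(x^{k-1}-F_k(y^k)/\lambda),\\
&v^k=F(x^k)+\lambda(x^{k-1}-x^k)-F_k(y^k).
\end{aligned}\tag{5.11}$$

**Proof.** Lemma 2.2 gives $v^k\in T(x^k)$, and the bound on $|x^k-x^{k-1}|$ follows as before. Let $z=x^{k-1}-\bar w^k/\lambda$. Since $|y^k-z|\le|x^k-z|$,

$$|e^k|=|F_k(x^k)-F_k(y^k)|\le\tfrac\lambda5|x^k-z|=\tfrac15|e^k-w^k+\bar w^k|.$$

Hence $4|e^k|\le|w^k-\bar w^k|$. ■

## 6 Convergence for Monotone Vector Fields

Throughout this section Assumptions 1 and 2 hold. Put $a_k=|w^k|$, $b_k=|\bar w^k|$ and $\Delta_k=|w^k-\bar w^k|$.

**Lemma 6.1** *If $b_k\le\rho m_k$, then*

$$a_k\le\Big(1-\frac{m_k}{6\lambda}\Big)b_k\qquad\text{and}\qquad\tfrac14\Delta_k^2\le b_k^2-a_k^2.$$

**Proof.** We omit the index $k$ and put $s=x^k-x^{k-1}$, so that $\lambda s=e-w$. The map $T+\theta h'$ is $m$-monotone, and $w$ and $\bar w$ are among its values at $x^k$ and $x^{k-1}$. By Lemma 2.1 and (5.10),

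$$\lambda\big(m-\beta(a+b)\big)|s|^2\le(w-\bar w)\cdot(e-w)\le\tfrac12(b^2-a^2)-\tfrac14\Delta^2.\tag{6.12}$$

Suppose that $a>2b$. Then $\lambda|s|\le a+\Delta/4\le\frac{11}8a$. Since $\beta|s|\le\frac18$, the left side of (6.12) is at least $-\frac{33}{128}a^2$. The right side is at most $-\frac38a^2$, a contradiction.

So $a\le2b$, and $\beta(a+b)\le3\beta\rho m\le m/2$. Put $q=m/\lambda\le1$. Using $|e-w|^2\ge a^2/2-\Delta^2/16$ in (6.12), we obtain

$$b^2-a^2\ge\tfrac12\Delta^2+q|e-w|^2\ge\tfrac14\Delta^2+\tfrac q2a^2.$$

It remains to note that $(1+q/2)^{-1/2}\le1-q/6$ on $[0,1]$. ■

**Theorem 6.1** *Under Assumptions 1 and 2, the AP algorithm satisfies $a_k\le b_k\le\rho m_k$ for all $k\ge1$. Moreover:*

**i.** *If $\sigma=0$, then $|v^k|\le2HA/k$.*

**ii.** *If $\sigma>0$, the (VIP) has a unique solution $x^*$, and for $k\ge k_0:=\lceil A/\sigma\rceil$,*

$$d(x^k,x^*)\le\frac{|v^k|}\sigma\le\rho\Big(1-\frac\sigma{6\lambda}\Big)^{k-k_0}.$$

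*In both cases $X^*$ is nonempty and compact, and it contains every cluster point of $\{x^k\}$.*

**Proof.** We have $b_1\le B+\theta_1\rho/2=\rho\theta_1\le\rho m_1$. Assume that $b_k\le\rho m_k$. By Lemma 6.1 and (5.9),

$$b_{k+1}\le a_k+H(m_k-m_{k+1})\le\rho m_k-(\rho+H)\frac{m_k^2}A+H(m_k-m_{k+1})\le\rho m_{k+1}.$$

This proves the first assertion. It gives $|v^k|\le a_k+\theta_kH\le2Hm_k$, and **i** follows.

If $\sigma>0$ and $k\ge k_0$, then $\theta_k=0$ and $w^k=\bar w^{k+1}=v^k$. Lemma 6.1 now gives the bound on $|v^k|$ in **ii**.

In both cases $v^k\to0$. The graph of $T$ is closed, because $F$ is bounded and both $F$ and $N_X$ have closed graphs. Since $X$ is compact, the last assertion follows.

Finally, if $x^*\in X^*$ and $v\in T(x)$, then (2.4) for $T$ gives $\sigma d^2(x,x^*)\le|v|\,d(x,x^*)$. This proves the uniqueness and the distance bound in **ii**. ■

**Remark 6.1** The dimension and the curvature do not appear in these estimates, and $\beta$ enters polynomially. With (5.11), each iteration uses two evaluations of $F$ and two of $h'$. In high dimension the order $1/k$ cannot be improved by a deterministic first-order method, even for the Euclidean metric, see Ouyang and Xu [16].

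**Theorem 6.2** *Under Assumptions 1 and 2 with $\sigma=0$, the sequence $\{x^k\}$ converges to the unique minimizer of $h$ on $X^*$.*

**Proof.** Since $a_k=O(1/k)$ and $m_k-m_{k+1}=O(1/k^2)$, we have $b_{k+1}^2\le a_k^2+O(1/k^3)$. Lemma 6.1 then gives $\sum_{j\ge k}\Delta_j^2=O(1/k^2)$. By the Cauchy–Schwarz inequality on dyadic blocks, $\sum_k\Delta_k<\infty$. Thus $\sum_k|e^k|<\infty$.

Let $p$ minimize $h$ on $X^*$. Put $t_k=|x^k-p|^2$ and $g_k=\max\{0,h(p)-h(x^k)\}$. All cluster points are solutions, so $g_k\to0$. Monotonicity and (4.7) give

$$v^k\cdot\exp_{x^k}^{-1}p\le0,\qquad h'(x^k)\cdot\exp_{x^k}^{-1}p\le g_k-t_k/2.$$

Using (2.3) and $\beta a_k\le m_k/6$, we get $w^k\cdot(p-x^k)\le m_k(g_k-t_k/3)$. On the other hand,

$$t_k-t_{k-1}\le2(x^k-x^{k-1})\cdot(x^k-p)=\tfrac2\lambda(w^k-e^k)\cdot(p-x^k).$$

With $\alpha_k=2m_k/(3\lambda)$ and a constant $C$, it follows that

$$(1+\alpha_k)t_k\le t_{k-1}+3\alpha_kg_k+C|e^k|.$$

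For each $\varepsilon>0$ and all large $k$ this yields

$$(t_k-\varepsilon)_+\le\frac{(t_{k-1}-\varepsilon)_+}{1+\alpha_k}+C|e^k|.$$

Since $\sum\alpha_k=\infty$ and $\sum|e^k|<\infty$, we conclude that $t_k\to0$. This holds for every minimizer $p$, so $p$ is unique. ■

**Corollary 6.1** *Consider a $\sigma$-monotone game as in Section 3.2, with $F$ $L$-Lipschitz and bounded by $B$. Suppose that for some profile $\bar x$ and some $\tau>0$, each $\mu_i(\cdot,\bar x_{-i})/\tau$ satisfies (4.7) on $X_i$. If $\sigma>0$, this holds for every $\bar x$ with $\tau=\sigma$. Let*

$$h(x)=\frac1\tau\sum_i\mu_i(x_i,\bar x_{-i}).$$

*Then the AP algorithm with the steps of Proposition 5.2 converges to a Nash equilibrium, with the rates of Theorem 6.1, where $L_h=L/\tau$ and $H=(B+L\max_{x\in X}|x-\bar x|)/\tau$. In each main step, player $i$ needs only four evaluations of $\partial\mu_i/\partial x_i$ and two Euclidean projections onto $X_i$.*

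**Proof.** Let $\gamma:[0,1]\to X_i$ be a geodesic of length $\ell$, and let $\varphi(t)=\mu_i(\gamma(t),\bar x_{-i})$. From (2.4), $\varphi'(t)-\varphi'(0)\ge\sigma t\ell^2$. Integration shows that $\tau=\sigma$ is admissible when $\sigma>0$.

Summing over the players gives (4.7) for $h$. The $i$-th block of $h'(x)$ is the $i$-th block of $F(x_i,\bar x_{-i})/\tau$. Hence $h'$ is $L/\tau$-Lipschitz and $h'(\bar x)=F(\bar x)/\tau$, which gives the bound $H$. The formulas (5.11) separate over the players, and Theorems 6.1 and 6.2 apply. ■

## 7 The Problem Without a Bregman Function

Let $\mathbb B$ be the closed Euclidean unit ball. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. We write $|y\wedge W|^2=|y|^2|W|^2-(y\cdot W)^2$.

Derivatives are measured in operator norm. Thus the bounds given by the chain rule, the implicit function theorem and Gronwall's inequality do not depend on $n$.

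### 7.1 Problems That Can Be Made Monotone

**Lemma 7.1** *Let $c>0$, and let $F,Z:\mathbb B\to\mathbb R^n$ be smooth. Suppose that, for all $u\in\mathbb R^n$ and $y\in\mathbb B$,*

$$F(0)=0,\qquad F'(0)u\cdot u\ge c|u|^2,\qquad Z(y)\cdot y=|y|^2,\qquad F(y)\cdot Z(y)\ge c|y|^2.$$

*Then there is a diffeomorphism $\Phi$ of $\mathbb B$ onto a Euclidean ball, with $\Phi(0)=0$, such that $(\Phi^{-1})^*F$ is strongly monotone with modulus $c/4$. The first two derivatives of $\Phi$ and $\Phi^{-1}$ are bounded in terms of $c$ and the $C^2$ norms of $F$ and $Z$ only.*

**Proof.** We first straighten $Z$. Choose $r_0\in(0,\frac12]$ such that $F'(y)u\cdot u\ge\frac c2|u|^2$ for $|y|\le2r_0$. Then $F(y)\cdot y\ge\frac c2|y|^2$ on that ball. Replace $Z$ by $y+\chi(|y|/r_0-1)(Z-y)$. Now $Z=y$ for $|y|\le r_0$, while $Z\cdot y=|y|^2$ and $F\cdot Z\ge\frac c2|y|^2$ everywhere.

The flow $\phi_t$ of $Z$ satisfies $|\phi_t(y)|=e^t|y|$. Hence $\Psi(y)=\phi_{\log(1/r_0)}(r_0y)$ is a norm-preserving diffeomorphism of $\mathbb B$. It is the identity for $|y|\le r_0$, and $\Psi'(y)y=Z(\Psi(y))$. So $E=\Psi^*F$ satisfies

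$$E(y)\cdot y\ge\tfrac c2|y|^2,\qquad E(y)=F(y)\ \text{ for }|y|\le r_0.$$

Let $C$ bound $E'$, so that $|E(y)|\le C|y|$.

We next compress the radius. Choose $r_1\in[r_0/2,r_0)$ with $16C^2(r_0-r_1)\le c^2r_0$. For $K>0$ put

$$q(r)=K\chi\Big(\frac{r-r_1}{r_0-r_1}\Big),\qquad R(r)=\int_0^r\exp\Big(-\int_0^sq\Big)ds,\qquad\Theta(y)=R(|y|)\frac y{|y|}.$$

The map $\Theta$ is the identity near $0$, it sends $\mathbb B$ diffeomorphically onto a ball, and $|\Theta'u|\le|u|$. It induces the flat metric $R'^2dr^2+R^2g$, where $g$ is the metric of the unit sphere. The Christoffel symbols that depend on $R$ are

$$\Gamma^r_{rr}=-q,\qquad\Gamma^r_{ij}=-(R/R')g_{ij},\qquad\Gamma^i_{rj}=(R'/R)\delta^i_j.$$

Write $r=|y|$, $a=E\cdot y/r\ge cr/2$ and $u=\alpha y/r+u^\perp$ with $u^\perp\cdot y=0$. Subtracting the symbols of the Euclidean case $R(r)=r$, we find that the covariant derivative of the one-form $E$ is

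$$\nabla E(u,u)=E'u\cdot u+aq\alpha^2+a\frac{R/R'-r}{r^2}|u^\perp|^2+\frac{2\kappa}r\,\alpha\,E\cdot u^\perp,\tag{7.13}$$

where $\kappa=1-rR'/R$. Concavity gives $rR'\le R\le r$. Therefore the third term is nonnegative, and

$$0\le\kappa\le1-R'\le\min\{1,\ q(r)(r-r_1)_+\}.$$

For $r\le r_1$, (7.13) is at least $\frac c2|u|^2$. For $r_1\le r\le r_0$, the last term is at least

$$-\frac c4|u^\perp|^2-\frac{4C^2}c\kappa^2\alpha^2\ge-\frac c4|u^\perp|^2-\frac{cr_0}4q\alpha^2.$$

Since $a\ge cr_0/4$ there, (7.13) is at least $\frac c4|u|^2$, for every $K$.

For $r\ge r_0$, the first and last terms are bounded independently of $K$. The coefficients of $\alpha^2$ and $|u^\perp|^2$ in the other two terms tend uniformly to infinity with $K$, since $q=K$ and $R/R'\ge r_1\exp\big(K(r_0-r_1)\int_0^1\chi\big)$.

Fix $K$ so that (7.13) is at least $\frac c4|u|^2$ everywhere. Then $\Phi=\Theta\circ\Psi^{-1}$ has the required properties. All the choices depend only on the stated quantities. ■

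**Theorem 7.1** *Let $X\subset\mathbb R^n$ be the image of a smooth embedding of $\mathbb B$. Let $F:X\to\mathbb R^n$ be smooth, with $F(x^*)=0$ at an interior point $x^*$. The following statements are equivalent:*

**i.** *There is a Hadamard manifold on which $X$ is convex and $F$ is strongly monotone.*

**ii.** *There is a flat Hadamard manifold with these properties.*

**iii.** *$F'(x^*)$ has positive definite symmetric part, and there is a diffeomorphism $S:\mathbb B\to X$ with $S(0)=x^*$ such that $S^*F(y)+ty\ne0$ for all $y\ne0$ and $t\ge0$.*

**Proof.** Assume **i**. Lemma 2.1, with $y=x^*$ and $x\to x^*$, gives the assertion on $F'(x^*)$.

At a boundary point $x$, the outer normal $\nu$ belongs to $N_X(x)$. Since $x^*$ is interior, $\nu\cdot\exp_x^{-1}x^*<0$. Thus $\exp_{x^*}^{-1}X$ is star-shaped with a smooth radial function $\ell$. For $0<\varepsilon<\min\ell$ and unit vectors $\omega$, define

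$$S(r\omega)=\exp_{x^*}\big([\varepsilon r+(\ell(\omega)-\varepsilon)\chi(2r-1)]\,\omega\big).$$

For $y\ne0$ and $x=S(y)$, the number $S^*F(y)\cdot y$ is a positive multiple of $-F(x)\cdot\exp_x^{-1}x^*>0$. This gives **iii**.

Assume **iii**, and put $W=S^*F$ and

$$Z=y+K\big(|y|^2W-(W\cdot y)y\big),\qquad\text{so that}\qquad W\cdot Z=W\cdot y+K|y\wedge W|^2.\tag{7.14}$$

Near $0$ we have $W\cdot y\ge c|y|^2$ for some $c>0$. At each $y\ne0$, either $W\cdot y>0$ or $y\wedge W\ne0$. By compactness, Lemma 7.1 applies to $W$ and $Z$ for large $K$. This gives **ii**, which implies **i**. ■

Condition **iii** is very weak: the field may make any angle smaller than $\pi$ with the radial direction. We use this freedom to hide the solution.

### 7.2 A Hidden Path

Let $\xi_{-6},\dots,\xi_{N+6}$ be unit vectors such that

$$|\xi_i\cdot\xi_j|\le1/32,\quad\forall i\ne j.\tag{7.15}$$

**Lemma 7.2** *There are absolute constants $\eta,\delta\in(0,\frac1{32}]$ with the following property. Each family (7.15) determines a smooth map $f_N:\mathbb R^n\to\mathbb R^n$, with $|f_N|\le\frac1{16}$ and with derivatives of each order bounded by absolute constants. If $1\le N'\le N$ and $|x\cdot\xi_j|\le\delta$ for all $j\ge N'-3$, then*

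$$|x-f_N(x)|\ge\eta,\qquad f_N=f_{N'}\ \text{ near }x,$$

*where $f_{N'}$ is determined by $\xi_{-6},\dots,\xi_{N'+6}$.*

**Proof.** Fix a smooth even function $\psi$ with values in $[0,\frac1{64}]$, which vanishes outside $(-2,2)$ and has $\psi'<0$ on $(0,2)$. Define

$$\gamma(s)=\sum_j\psi(s-j)\xi_j,\qquad s\in[-5,N+5].$$

At most four terms are nonzero. So $|\gamma|\le\frac1{16}$, and the derivatives of $\gamma$ have absolute bounds.

By (7.15), $|\sum a_j\xi_j|^2\ge\frac12\sum a_j^2$ for combinations with at most twelve terms. Consequently there is an absolute $c>0$ such that:

**a.** $|\gamma(s)|\ge c$ and $|\gamma(s)-\gamma(s')|\ge c\min\{|s-s'|,1\}$.

**b.** If $0\le s'\le s-4$, then $\gamma(s)$ is at distance at least $c$ from the segment $[\gamma(0),\gamma(s')]$.

For **a**, take $s<s'$ and look at the coefficient with $s-j\in[\frac12,\frac32)$. In **b**, the point and the segment involve disjoint sets of indices.

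Choose an absolute $\eta\le\min\{c/8,1/32\}$, small enough for the next argument. By **a**, the parameters with $|x-\gamma(s)|<4\eta$ lie in an interval of length at most $8\eta/c$. On that interval the second derivative of $\frac12|x-\gamma(s)|^2$ is at least $c^2/2$.

Let $t=t(x)$ be the Euclidean distance from $x$ to the curve, divided by $\eta$. For $t<4$ the nearest parameter $s=s(x)$ is thus unique and continuous. Where $s$ is not an endpoint, it is smooth, with absolute bounds on its derivatives.

Put $\omega(r)=r\chi(r)$. Define $f_N(x)=\gamma(0)$ for $t\ge3$, and for $t<4$ define

$$f_N(x)=\gamma(0)+\chi(3-t)\,\chi(N-s)\,\Big[\gamma\big(\omega(s+4-8\chi(t-1))\big)-\gamma(0)\Big].$$

The correction to $\gamma(0)$ is taken to be zero for $s\ge N$, and it also vanishes for $t\ge3$ or $s\le-4$. It does not depend on $t$ for $t\le1$. This proves the smoothness and the bounds.

Let $\delta=\min\{\frac1{32},\frac{c^2}4\}$, and let $x$ be as in the statement. For $s'\ge N'-1$,

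$$|x-\gamma(s')|^2\ge c^2-2\delta>(4\eta)^2.$$

Hence, near $x$, either $t\ge4$ or $s<N'-1$, and so $f_N=f_{N'}$ there. To bound $|x-f_N(x)|$ we consider three cases.

- If $t\le1$, then $f_N(x)=\gamma(\omega(s+4))$ and $\omega(s+4)\ge s+3$. By **a**, $|x-f_N(x)|\ge c-\eta$.
- If $2<t<3$ and $s>4$, then $f_N(x)\in[\gamma(0),\gamma(\omega(s-4))]$. By **b**, $|x-f_N(x)|\ge c-3\eta$.
- In all other cases $t>1$ and $f_N(x)$ lies on the curve, so $|x-f_N(x)|\ge\eta$. ■

### 7.3 The Lower Bound

**Theorem 7.2** *There are absolute constants $c,C>0$ such that, for all large $n$, there is a family $\mathcal F_n$ of smooth maps $F:\mathbb B\to\mathbb R^n$ with the following properties.*

**i.** *Each $F\in\mathcal F_n$ is $(1/C)$-monotone for a flat metric in which $X=\mathbb B$ is convex and $I\preceq G\preceq CI$. The constants $\beta,B,L$ are at most $C$, and there is a function satisfying Assumption 2 with $H,L_h\le C$.*

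**ii.** *Consider any randomized method that queries at most $e^{cn}$ points of $\mathbb B$, receives $F$ and all its derivatives at these points, and outputs a point of $\mathbb B$. For some $F\in\mathcal F_n$, the output is within Euclidean distance $1/5$ of the solution with probability at most $1/2$.*

**Proof.** *Construction.* Take a family (7.15) and a unit vector $z$. Put

$$F_0(x)=x-f_N(x),\qquad S(y)=y+\tfrac14(1-|y|^2)z.$$

The map $S$ is the identity on the unit sphere, sends $\mathbb B$ into itself, and satisfies $\|S'-I\|\le\frac12$. So it is a diffeomorphism of $\mathbb B$.

Let $W=S^*F_0$, and define $Z$ by (7.14) with $K=2(32/\eta)^2$. Set

$$\zeta=\chi(16\,W\cdot Z-1),\qquad\hat F=\zeta W+(1-\zeta)y,\qquad F=(S^{-1})^*\hat F.$$

Near $0$ we have $\hat F=y$. Since $Z\cdot y=|y|^2$, and $W\cdot Z>\frac1{16}$ wherever $\zeta>0$, we also have $\hat F\cdot Z\ge|y|^2/16$.

Lemma 7.1 applies to $\hat F$ with absolute constants. Compose the resulting diffeomorphism with $S^{-1}$, and multiply it by an absolute constant so that $G\succeq I$. Call this map $\Phi$. Then (2.5) and Taylor's formula bound $\beta$, and $h=\frac12|\Phi|^2$ satisfies Assumption 2. This proves **i** for all the maps $F$ so obtained. The unique solution is $x^*=S(0)=z/4$.

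*Points that do not reveal $z$.* Let $x\in\mathbb B$ and $u=F_0(x)$ satisfy

$$|u|\ge\eta,\qquad|x\cdot z|\le\delta,\qquad|u\cdot z|\le\delta|u|.\tag{7.16}$$

Then $|x-x^*|\ge\frac14-\delta>\frac15$. We claim that $F=F_0$ near $x$. It is enough to show that $W\cdot Z>\frac18$ at $y=S^{-1}(x)$. At that point $W=u-\frac12(u\cdot z)y$, and $|u|\le2$. Therefore

$$W\cdot y=u\cdot x-\tfrac14(1+|y|^2)\,u\cdot z\ge u\cdot x-\delta,\qquad|y\wedge W|=|y\wedge u|.$$

If $|x|\ge\frac12$, then $u\cdot x\ge\frac7{32}$, so $W\cdot Z\ge\frac3{16}$.

If $|x|\le\frac12$, then $|y|\le\frac34$ and $y\cdot z\le\delta-\frac7{64}$. The component of $y$ orthogonal to $u$ then has inner product at most $2\delta-\frac7{64}\le-\frac1{32}$ with $z$. Thus $|y\wedge u|\ge\eta/32$, and (7.14) gives $W\cdot Z\ge-1+2=1$. The claim is proved.

*The random instance.* Let $c=\delta^2/8$, $Q=\lfloor e^{cn}\rfloor+1$ and $N=10Q$. We regard the output of the method as its $Q$-th query. Choose $z$ and the $\xi_j$ independently and uniformly on the unit sphere. For a vector $u$ that is independent of such a random unit vector $\xi$, we have

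$$\Pr(|u\cdot\xi|>\delta|u|)\le2e^{-n\delta^2/2},\tag{7.17}$$

see [2], Lemma 2.2.

Simulate the method, answering its $i$-th query $x^i$ with the value $u^i$ and the derivatives of the map $x-f_{10i}(x)$. If the vectors defining $f_{10i}$ violate (7.15), answer with zeros. In this simulation $x^i$ depends only on the randomness of the method and on the $\xi_j$ with $j\le10i-4$. Moreover, $x^i$ and $u^i$ are independent of $z$.

By (7.17), except with probability $O(N^2e^{-n\delta^2/2})$, the condition (7.15) holds and, for every $i\le Q$,

$$|x^i\cdot\xi_j|\le\delta\quad(j\ge10i-3),\qquad|x^i\cdot z|\le\delta,\qquad|u^i\cdot z|\le\delta|u^i|.$$

The exceptional probability is at most $\frac13$ for large $n$.

Outside the exceptional event, Lemma 7.2 shows that the simulated answers are those of $F_0$, and that each $x^i$ satisfies (7.16). By the claim they are also the answers of $F$. By induction on $i$, the real run coincides with the simulated one, and its output is farther than $\frac15$ from $x^*$.

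Conditionally on (7.15), the probability of success is therefore at most $\frac13/\frac23=\frac12$. Averaging gives an instance as in **ii**. ■

## 8 Conclusion

For monotone problems on a compact convex set, one smooth strongly convex function is enough information about the metric to obtain convergence, with a residual of optimal order. Without such a function, the existence of a well-conditioned flat metric does not prevent exponential complexity. Strongly monotone games with Lipschitz gradients fall on the tractable side, because the costs of the players supply the function.

Three questions remain open. The first is whether monotone games can be solved efficiently without the metric when the costs are only convex in the players' own strategies. The second is whether the rates extend to boundary coercive functions such as the entropy, which Assumption 2 excludes. The third concerns singularity problems, where one may also transform by $V=F$ in place of $V=G^{-1}F$. Our results do not cover that transformation.
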